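# The Coupling Map Suffices: Minimax Mutual Information Estimation Without Learning Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the cost of estimating Mutual Information (MI) is controlled by the complexity of a map that carries the product of the marginals to the joint distribution, even when neither distribution can be learned. Suppose that the map belongs to a class of size $N$ and that the log-density has $L^2$ norm at most $H$. Then the worst-case minimax error from $n$ samples is of order $\min\{H,\ H/\sqrt n+(\log N)/n\}$, with no smoothness assumption. We also find the sharp rates for $m$-parameter classes, $\sqrt{mH/n}$, and for flows of $C^s$ velocity fields, $1/\log n$ for every $s\ge2$ once $\dim X\ge5$.

## 1. Introduction

The Mutual Information of two random vectors,
$$\mathsf I(X;Y)=\mathsf{KL}\left[\mathbb P_{X,Y}\,\|\,\mathbb P_X\otimes\mathbb P_Y\right],$$
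is hard to estimate. A distribution-free lower confidence bound computed from $n$ samples cannot exceed $O(\log n)$ (McAllester and Stratos, 2020). The usual way past this barrier is to fit densities, and the resulting guarantees inherit the cost of density estimation.

Butakov et al. (2025) proposed another route. Their FMMI estimator learns a *coupling map* $f$ from $\mathbb P_X\otimes\mathbb P_Y$ to $\mathbb P_{X,Y}$ and reads MI off its Jacobian. Its premise is that this map suffices, so that the data distribution need not be modeled. Their error bound, of order $n^{-1/(d+5)}$, leaves the premise open, because it assumes Lipschitz log-densities along the whole flow.

There is a real obstacle. For arbitrary densities, no sample size suffices to test in total variation whether a given map is a coupling map. A map that fits the samples well may have the wrong Jacobian.

We show that the premise is nevertheless true, and we determine its limits. Our contributions are the following.

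1. We construct an estimator of entropy differences, and hence of MI, with error $O(H/\sqrt n+\ell/n)$. Here $\ell$ is the description length of the coupling map and $H$ bounds a second moment of the log-density. The estimator tolerates misspecification.
2. We extend the construction to continuous classes, including neural ODEs, and give a polynomial-time variant for a list of candidate flows.
3. We prove matching lower bounds for finite, parametric and smooth classes. In particular, the existence of a $C^s$ coupling flow gives only a logarithmic rate, however large $s$ is.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 treats entropy differences, Section 5 gives the minimax theory for MI, and Section 6 discusses the results. Proofs are in Appendix A.

## 2. Background

**Information Theory.** Fix a reference probability measure $\mu$ on a space $\mathcal Z$. All densities are taken with respect to $\mu$. Write $\mathsf D(P)=\mathsf{KL}[P\,\|\,\mu]$ and $\mathsf{Hel}(P,Q)=\|\sqrt p-\sqrt q\|_{L^2(\mu)}$. We estimate
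$$\Delta=\mathsf D(P_1)-\mathsf D(P_0).$$
If $\mu$ has Lebesgue density $r$, then $\mathsf h(P_0)-\mathsf h(P_1)=\Delta+\mathbb E_{P_1}\log r-\mathbb E_{P_0}\log r$, and the last two terms are estimated by sample means. If $\mu=\mu_X\otimes\mu_Y$, $P_0=\mathbb P_X\otimes\mathbb P_Y$ and $P_1=\mathbb P_{X,Y}$, then $\Delta=\mathsf I(X;Y)$.

For $H\ge1$, let
$$\mathcal P(H)=\{P\ll\mu:\ \mathbb E_P(\log_+p)^2\le H^2\}.$$
This class contains every density bounded by $e^H$. It is convex, because $t(\log_+t)^2$ is convex. We repeatedly use $(\log_+t)^2\le t$. Applied to $1/p$ and to $g/p$, it shows that for $P\in\mathcal P(H)$ and any $g\ge0$ with $\int g\,d\mu\le1$,
$$\|\log p\|_{L^2(P)}\le H+1,\qquad\|\log_+g\|_{L^2(P)}\le H+1.\tag{1}$$

**Transports.** A *transport* is a bimeasurable bijection $f$ of $\mathcal Z$ such that $f_\#\mu$ and $\mu$ have the same null sets. Its log-Jacobian $J_f$ is defined by
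$$(f_\#p)(f(z))=p(z)\,e^{-J_f(z)},\qquad J_{f^{-1}}\circ f=-J_f .$$
If $P_1=f_\#P_0$ and both laws lie in $\mathcal P(H)$, then
$$\Delta=-\mathbb E_{P_0}J_f.\tag{2}$$

**Continuous Flows.** If $f$ is the time-one map of $\dot z_t=v(z_t,t)$ on $\mathbb R^d$ or on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, then
$$J_f(z_0)=\int_0^1\operatorname{div}_\mu v(z_t,t)\,dt,\qquad\operatorname{div}_\mu v=\operatorname{div}v+\langle v,\nabla\log r\rangle .$$
In this case (2) is the identity underlying FMMI.

Below, $c$ and $C$ are positive constants, absolute unless stated otherwise, that may change from line to line.

## 3. Related Works

**Generative methods.** Difference-of-entropies estimators subtract two fitted cross-entropies (McAllester and Stratos, 2020). Their bias is the difference of two KL errors. Sharing a model between the two terms helps in practice (Butakov et al., 2024; Ni and Lotz, 2025), but the guarantees we know require the densities to be learned accurately. For example, Li (2026) obtains the rate $n^{-1/2}$ with triangular maps when the conditional density is bounded away from zero and has Hölder smoothness above $d/2$. No such analysis can cover $\mathcal P(H)$. The uniform law on a random union of tiny cells is indistinguishable from $\mu$, so a single entropy cannot be estimated uniformly over this class.

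**Discriminative methods.** Estimators based on density ratios deteriorate at high MI (Song and Ermon, 2020). Foresti et al. (2026) argue that the sample complexity of every distribution-free estimator is exponential in MI. Proposition 5.3 below exhibits an exponential gap between prior knowledge about the ratio and prior knowledge about the map.

**Relation to our approach.** We subtract two code lengths whose errors may both be large but provably almost agree. The model for this is the invariance of Kolmogorov complexity under computable bijections (Li and Vitányi, 2019). Summing translates of a measure to obtain a quasi-invariant one is a standard device in ergodic theory. Universal densities have been used for asymptotically consistent entropy estimation (Dębowski, 2022), and Usman et al. (2020) compare likelihoods across a flow in order to align distributions.

Our polynomial-time variant is a tournament in the spirit of Devroye and Lugosi (2001). The lower bounds use soft covering (Wyner, 1975) and were suggested by the exponential mixing scale in Bressan (2003). To our knowledge, the resampling construction of Section 4 and the resulting minimax rates are new.

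## 4. Core Method

We observe $\mathbf Z^0\sim P_0^{\otimes n}$ and $\mathbf Z^1\sim P_1^{\otimes n}$. The two samples may depend on each other.

**Countable classes.** Let $\mathcal F$ be a countable set of transports, with description lengths satisfying $\sum_fe^{-\ell(f)}=1$. Transports act on $\mathbf z\in\mathcal Z^n$ coordinatewise. Define two positive, mass-preserving operators on densities $G$ on $\mathcal Z^n$:
$$RG=\frac1n\sum_{i=1}^n\int G\,\mu(dz_i),\qquad TG=\frac12\sum_{f\in\mathcal F}e^{-\ell(f)}\left(f_\#G+f^{-1}_\#G\right).$$
The operator $R$ resamples one random point from $\mu$. The operator $T$ moves all points by one random map. Summing over all finite words $w$ in the letters $R$ and $T$, including the empty word, put
$$M=\sum_w3^{-|w|-1}\,w\mathbf 1,\qquad\text{so that}\qquad M=\tfrac13\left(\mathbf 1+RM+TM\right).\tag{3}$$
This is a probability density on $\mathcal Z^n$. Our estimator is
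$$\hat\Delta=\frac1n\log\frac{M(\mathbf Z^1)}{M(\mathbf Z^0)}.\tag{4}$$
The term $TM$ in (3) controls its bias, and the term $RM$ controls its variance.

**Lemma 4.1.** (Invariance) For every $f\in\mathcal F$ and almost every $\mathbf z$,
$$\Big|\log M(f\mathbf z)-\log M(\mathbf z)+\sum_iJ_f(z_i)\Big|\le\ell(f)+\log6 .$$

*Proof.* By (3), $M\ge\frac16e^{-\ell(f)}f_\#M$ and $M\ge\frac16e^{-\ell(f)}f^{-1}_\#M$. Evaluate the first inequality at $f\mathbf z$ and the second at $\mathbf z$. □

Call $G$ *stable* if $G\ge\frac12$, $\int G\,d\mu^{\otimes n}\le1$ and $G\ge\frac13RG$. The words without $T$ contribute $\frac12$ to (3), so $M$ is stable.

**Lemma 4.2.** (Stability) Let $G$ be stable and put $S(P)=n^{-1}\mathbb E_{P^{\otimes n}}\log G$. For all $P,P'\in\mathcal P(H)$:

- (a) $-1\le S(P)\le H$;
- (b) $\operatorname{var}_{P^{\otimes n}}[n^{-1}\log G]\le(H+2)^2/n$;
- (c) both $|S(P)-S(P')|$ and $|\mathsf D(P)-\mathsf D(P')|$ are at most $4(H+2)\,\mathsf{Hel}(P,P')$.

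The functional $S$ associated with $M$ may be far from $\mathsf D$. However, it can be estimated at the parametric rate, and under each map in $\mathcal F$ it changes by almost the same amount as $\mathsf D$.

**Theorem 4.3.** (Oracle inequality) For all $P_0,P_1\in\mathcal P(H)$,
$$\sqrt{\mathbb E(\hat\Delta-\Delta)^2}\le\frac{2(H+2)}{\sqrt n}+\inf_{f\in\mathcal F}\left\{\frac{\ell(f)+\log6}{n}+CH\,\mathsf{Hel}(f_\#P_0,P_1)\right\}.$$

The estimator does not need to know $H$. The complexity of the map enters as $\ell/n$, rather than the $\sqrt{\ell/n}$ of a union bound.

**Continuous classes.** Let $\rho$ be a metric on $\mathcal Z$ and let $\Lambda\ge2$. Call $\mathcal F$ *$\Lambda$-regular* if $f$, $f^{-1}$, $J_f$ and $J_{f^{-1}}$ are $\Lambda$-Lipschitz for every $f\in\mathcal F$. Let $N(\mathcal F,\delta)$ be its covering number, with centers in $\mathcal F$, for
$$\operatorname{dist}(f,g)=\sup_z\big\{\rho(f(z),g(z))+|J_f(z)-J_g(z)|\big\}.$$
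Given a depth $K\ge1$, build $T$ from a minimal $\Lambda^{-2K}$-net with equal description lengths. Let $M_k$ be the part of the sum (3) over words with at most $k$ letters $T$. Set
$$\hat\Delta_K=\frac1{nK}\sum_{k=1}^K\log\frac{M_k(\mathbf Z^1)}{M_k(\mathbf Z^0)}.$$

**Theorem 4.4.** (Covering bound) Let $\mathcal F$ be $\Lambda$-regular. If $P_0,P_1\in\mathcal P(H)$ and $P_1=f_\#P_0$ for some $f\in\mathcal F$, then
$$\sqrt{\mathbb E(\hat\Delta_K-\Delta)^2}\le\frac{2(H+2)}{\sqrt n}+\frac{H+2}{K}+\frac{\log\big(6N(\mathcal F,\Lambda^{-2K})\big)}{n}.$$

This does not follow by applying Theorem 4.3 to a net. When $P_0$ is rough, arbitrarily close maps can produce mutually singular laws.

**Corollary 4.5.** (Neural ODEs) Let $\mathcal F$ consist of the flows of fields $v_\theta$, $\theta\in[-1,1]^m$. Suppose that $v_\theta$ and $\operatorname{div}_\mu v_\theta$ are continuous, $B$-Lipschitz in $z$, and $A$-Lipschitz in $\theta$ for the maximum norm, where $A,B\ge1$. For $P_0,P_1$ as in Theorem 4.4 and a suitable $K$,
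$$\sqrt{\mathbb E(\hat\Delta_K-\Delta)^2}\le C\left(\frac H{\sqrt n}+\sqrt{\frac{mBH}{n}}+\frac{m(B+\log A)}{n}\right).$$

The sample complexity is polynomial in every parameter. The dimension enters only through these parameters.

**A polynomial-time variant.** Suppose that $N$ flows have been trained on separate data, and we do not know which of them is accurate. For each pair $f,g$, define functions on $\mathcal Z$ by $a_0=b_0=1$ and
$$a_{k+1}=\max\{1,\ f^{-1}_\#b_k,\ g^{-1}_\#b_k\},\qquad b_{k+1}=\max\{1,\ f_\#a_k,\ g_\#a_k\}.\tag{5}$$

**Algorithm 1** (input: the two samples, $N$ transports, a confidence level $\gamma\in(0,1)$)

1. Set $K=\lceil\sqrt n\rceil$. For each pair $f,g$, including $f=g$, form $u_0=\frac1K\sum_{k=1}^K\log a_k$ and $u_1=\frac1K\sum_{k=1}^K\log b_k$.
2. Estimate $\tau_{fg}=\mathbb E_{P_1}u_1-\mathbb E_{P_0}u_0$ by $\hat\tau_{fg}$, using a median of $\lceil8\log(2N/\gamma)\rceil$ block means for each term.
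3. Choose $\hat f$ minimizing $\max_g\hat\tau_{fg}-\min_g\hat\tau_{fg}$, and output $\hat\tau_{\hat f\hat f}$.

**Theorem 4.6.** Let $P_0,P_1\in\mathcal P(H)$, $\eta=\min_f\mathsf{Hel}(f_\#P_0,P_1)$ and $n\ge8\log(2N/\gamma)$. Algorithm 1 uses $O(N^2n^{3/2})$ evaluations of the maps, their inverses and their Jacobians. With probability at least $1-\gamma$, its error is at most
$$C(H+\log n)\left(\sqrt{\frac{\log(2N/\gamma)}{n}}+\eta\right).$$

## 5. Mutual Information

**Joint form.** Take $\mu=\mu_X\otimes\mu_Y$. Given $2n$ i.i.d. pairs, use $Z^1_i=(X_i,Y_i)$ and $Z^0_i=(X_i,Y_{n+i})$. If $\mathbb P_{X,Y}\in\mathcal P(H)$, then Jensen's inequality gives the same moment bound for each marginal, so $\mathbb P_X\otimes\mathbb P_Y\in\mathcal P(2H)$. All of Section 4 therefore applies to MI, with $2H$ in place of $H$.

**Conditional form.** If all maps have the form $(x,y)\mapsto(f_y(x),y)$, then $M$ is a mixture of products of conditional densities of $x_i$ given $y_i$. Its formula does not involve $\mu_Y$. We may thus take $\mu_Y=\mathbb P_Y$ without knowing this law, and $Y$ may take values in any measurable space.

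**Analysis.** For $n\ge2$ i.i.d. pairs, define the minimax risk
$$\mathcal R_n(\mathcal F,H)=\inf_{\hat{\mathsf I}}\ \sup\ \mathbb E\big|\hat{\mathsf I}-\mathsf I(X;Y)\big|.$$
The supremum runs over all $\mathbb P_{X,Y}\in\mathcal P(H)$ such that $\mathbb P_{X,Y}=f_\#(\mathbb P_X\otimes\mathbb P_Y)$ for some $f\in\mathcal F$. Our lower bounds are realized on tori with uniform $\mu$, by maps of conditional form.

**Theorem 5.1.** (Minimax rates) There are absolute constants $H_0,\Lambda_0,C_0$ for which the following hold.

**(a)** For $H\ge2$ and $N\ge1$,
$$\sup_{|\mathcal F|\le N}\mathcal R_n(\mathcal F,H)\asymp\min\left\{H,\ \frac H{\sqrt n}+\frac{\log N}{n}\right\}.$$

**(b)** Let $\mathcal F$ range over the $\Lambda_0$-regular classes with $N(\mathcal F,\delta)\le(20/\delta)^m$ for all $\delta\le1$. For $H_0\le H\le m$ and $n\ge C_0m^2$,
$$\sup_{\mathcal F}\mathcal R_n(\mathcal F,H)\asymp\sqrt{\frac{mH}{n}}.$$

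**(c)** Let $d_X\ge5$, $d_Y\ge1$, $B>0$, and let $s\ge2$ be an integer. Let $\mathcal F$ consist of the flows of all time-dependent fields on $\mathbb T^{d_X}\times\mathbb T^{d_Y}$ with $\|v\|_{C^s}\le B$. For $H\ge H_0$,
$$\mathcal R_n(\mathcal F,H)\asymp\min\left\{1,\ \frac H{\log n}\right\}.$$

The implied constants are absolute in (a) and (b). In (c) they depend on $s,B,d_X,d_Y$, and the upper bound holds in every dimension.

The exponentially small covering scale in Theorem 4.4 is necessary in general.

**Theorem 5.2.** (Converse to the covering bound) Let $H\ge H_0$ and let $K\ge\max\{H,C\log n\}$ be an integer. There is a $\Lambda_0$-regular class on $\mathbb T^5\times\mathbb T$ with
$$N(\mathcal F,2^{-K/2})\le2,\qquad|\mathcal F|\le18e^{4nH/K},\qquad\mathcal R_n(\mathcal F,H)\ge\frac H{40K}.$$

Thus, for such $K\le\sqrt n$, a nonincreasing bound on $\log N(\mathcal F,\delta)$ guarantees error $O(H/K)$ if it is $O(nH/K)$ at $\delta=\Lambda_0^{-2K}$. It guarantees nothing better than $H/(40K)$ if it exceeds $3+4nH/K$ at $\delta=2^{-K/2}$ and is always at least $\log 2$.

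Finally, we compare maps with density ratios. By Theorem 4.3, two candidate maps give accuracy $\varepsilon$ from $O(H^2/\varepsilon^2)$ samples. The birthday argument of McAllester and Stratos (2020) shows that two candidate ratios do not.

**Proposition 5.3.** Let $H=3\log L$ for an integer $L\ge2$. There are two functions on $[0,1]^2$ with the following property. Over the laws in $\mathcal P(H)$ whose ratio $d\mathbb P_{X,Y}/d(\mathbb P_X\otimes\mathbb P_Y)$ equals one of them, every MI estimator with $n\le e^{H/6}$ samples has worst-case expected error at least $H/12$.

## 6. Discussion

A simple coupling map makes MI estimable even when the entropies that define it are not. This gives a statistical basis for the transport approach of Butakov et al. (2025). The relevant notion of simplicity is description length, measured at exponentially fine resolution for continuous classes. A parametric class pays only a polynomial price for that resolution. A $C^s$ ball pays an exponential price, because a smooth flow can push dependence to scale $e^{-cK}$ in $K$ steps.

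**Limitations.** We do not know how to evaluate (4) efficiently. Algorithm 1 is polynomial in the number of candidates but has a slower rate. Our upper bounds concern these new estimators, not the flow matching regression itself. Theorem 5.1(c) assumes that some smooth field performs the coupling; smoothness of the particular flow matching field is a stronger assumption, which that lower bound does not address. The lower bound in (c) remains open for $d_X\le4$.

## A. Complete Proofs

### A.1. Upper bounds

*Proof of Lemma 4.2.* We have $-\log2\le\log G\le\sum_i\log_+p(Z_i)+\log_+(G/p^{\otimes n})$, so $\log G\in L^2(P^{\otimes n})$. Jensen's inequality gives $S(P)\le\mathsf D(P)\le H$. This proves (a).

Put $G_i=\int G\,\mu(dz_i)$ and $g_i=G/G_i$. As a function of $z_i$, $g_i$ is a probability density, so (1) gives $\mathbb E(\log_+g_i)^2\le(H+1)^2$. For the negative parts, stability gives the pointwise bound
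$$\sum_i\Big(\log_+\frac1{g_i}\Big)^2\le\sum_i\frac1{g_i}=\frac{n\,RG}{G}\le3n .$$
Therefore
$$\sum_i\mathbb E(\log g_i)^2\le n\big((H+1)^2+3\big)\le n(H+2)^2.\tag{6}$$
The Efron–Stein inequality states that a square-integrable function $F$ of independent variables satisfies $\operatorname{var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$-th variable. Taking $F=\log G$ and $F_i=\log G_i$ proves (b).

For (c), let $p_t=(1-t)p+tp'$ and $\xi_t=(p'-p)/p_t$ for $0<t<1$. Then $P_t\in\mathcal P(H)$ and $\mathbb E_{P_t}\xi_t=0$. Since $(\sqrt p+\sqrt{p'})^2\le p_t/(t(1-t))$,
$$\|\xi_t\|_{L^2(P_t)}\le\frac{\mathsf{Hel}(P,P')}{\sqrt{t(1-t)}}.$$
The function $S(P_t)$ is a polynomial in $t$. As $G_i$ does not depend on $Z_i$,
$$\frac d{dt}S(P_t)=\frac1n\sum_i\mathbb E_{P_t^{\otimes n}}[\xi_t(Z_i)\log G]=\frac1n\sum_i\mathbb E_{P_t^{\otimes n}}[\xi_t(Z_i)\log g_i].$$
By Cauchy–Schwarz and (6), this is at most $(H+2)\|\xi_t\|_{L^2(P_t)}$ in absolute value. Now integrate, using $\int_0^1(t(1-t))^{-1/2}dt=\pi<4$.

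For $\mathsf D$, apply the same bound on $\xi_t$, together with (1), to the identity $\mathsf D(P')-\mathsf D(P)=\int_0^1\mathbb E_{P_t}[\xi_t\log p_t]\,dt$. These bounds also justify the use of Fubini's theorem in that identity. □

The next lemma turns an approximate transport into an exact one.

**Lemma A.1.** Let $P_0,P_1\in\mathcal P(H)$ and $\eta=\mathsf{Hel}(f_\#P_0,P_1)\le\frac14$. There are laws $Q_0$ and $Q_1=f_\#Q_0$ such that, for $j=0,1$,
$$Q_j\le2P_j,\qquad Q_j\in\mathcal P(3H),\qquad\mathsf{Hel}(Q_j,P_j)\le2\eta .$$

*Proof.* Let $\tilde q=\min\{f_\#p_0,p_1\}$. In $L^2(\mu)$, the function $\sqrt{\tilde q}$ is within $\eta$ of both $\sqrt{f_\#p_0}$ and $\sqrt{p_1}$. Its norm therefore lies in $[1-\eta,1]$. Hence $q_1=\tilde q/\int\tilde q\,d\mu$ satisfies $q_1\le2\tilde q$ and $\|\sqrt{q_1}-\sqrt{\tilde q}\|\le\eta$.

Set $Q_0=f^{-1}_\#Q_1$. Transports preserve domination and Hellinger distance, which gives the first and third claims. Finally, $\mathbb E_{Q_j}(\log_+q_j)^2\le2(H+\log2)^2\le9H^2$. □

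*Proof of Theorem 4.3.* By Lemma 4.2(b), the standard deviation of $\hat\Delta$ is at most $2(H+2)/\sqrt n$. Its mean is $S(P_1)-S(P_0)$. Fix $f\in\mathcal F$ and put $\eta=\mathsf{Hel}(f_\#P_0,P_1)$.

If $\eta>\frac14$, Lemma 4.2(a) bounds the bias by $2H+1\le12H\eta$. Otherwise take $Q_0,Q_1$ from Lemma A.1. Integrating Lemma 4.1 against $Q_0^{\otimes n}$ and using (2) gives
$$\big|S(Q_1)-S(Q_0)-\mathsf D(Q_1)+\mathsf D(Q_0)\big|\le\frac{\ell(f)+\log6}{n}.$$
By Lemma 4.2(c), replacing each $Q_j$ by $P_j$ costs at most $CH\eta$. □

**Lemma A.2.** Suppose that the numbers $s^0_k,s^1_k$, $0\le k\le K$, lie in an interval of length $W$, and that for $k<K$
$$s^1_{k+1}\ge s^0_k+\Delta-\varepsilon,\qquad s^0_{k+1}\ge s^1_k-\Delta-\varepsilon .$$
Then $\big|\frac1K\sum_{k=1}^K(s^1_k-s^0_k)-\Delta\big|\le\varepsilon+W/K$.

*Proof.* Summing the first inequality gives $\sum_{k=1}^K(s^1_k-s^0_k)\ge K(\Delta-\varepsilon)+s^0_0-s^0_K$. Summing the second gives the corresponding upper bound. □

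*Proof of Theorem 4.4.* Each $M_k$ is stable, and $M_{k+1}\ge\frac13TM_k$.

Suppose that $\log G$ is $L$-Lipschitz in each coordinate. This property is preserved by positive sums and by $R$, while $T$ replaces $L$ by at most $\Lambda L+\Lambda$. So for $k\le K$, the function $\log M_k$ is Lipschitz in each coordinate with constant $\Lambda+\dots+\Lambda^K\le2\Lambda^K$.

Choose $g$ in the net with $\operatorname{dist}(f,g)\le\Lambda^{-2K}$, and put $\lambda=\log(6N(\mathcal F,\Lambda^{-2K}))$. As in Lemma 4.1,
$$\log M_{k+1}(g\mathbf z)\ge\log M_k(\mathbf z)-\sum_iJ_g(z_i)-\lambda,$$
$$\log M_{k+1}(\mathbf z)\ge\log M_k(g\mathbf z)+\sum_iJ_g(z_i)-\lambda .$$
For $k<K$, replacing $g$ by $f$ costs at most $n\cdot2\Lambda^K\Lambda^{-2K}\le n/K$ in each line.

Integrate against $P_0^{\otimes n}$ and use (2). The numbers $s^j_k=n^{-1}\mathbb E\log M_k(\mathbf Z^j)$ satisfy Lemma A.2 with $\varepsilon=\lambda/n+1/K$ and $W=H+1$. This bounds the bias. Lemma 4.2(b) and the triangle inequality bound the standard deviation. □

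*Proof of Corollary 4.5.* First let $\mathcal F$ be any $\Lambda$-regular class with $N(\mathcal F,\delta)\le(A'/\delta)^m$ for $\delta\le1$. With $K=\lceil\sqrt{nH/(m\log\Lambda)}\,\rceil$, Theorem 4.4 bounds the error by
$$C\left(\frac H{\sqrt n}+\sqrt{\frac{mH\log\Lambda}{n}}+\frac{m\log(A'\Lambda)}{n}\right).\tag{7}$$
By Grönwall's inequality, the flows in the corollary and their inverses are $e^B$-Lipschitz, with $Be^B$-Lipschitz log-Jacobians. Moreover,
$$\operatorname{dist}(f_\theta,f_{\theta'})\le A\big(1+(1+B)e^B\big)\|\theta-\theta'\|_\infty .$$
So (7) applies with $\Lambda=e^{2B}$ and $A'=3Ae^{2B}$. □

*Proof of Theorem 4.6.* Push-forward commutes with maxima. Expand (5) and cancel adjacent inverse letters. Then $a_k$ is the maximum of the densities $w_\#1$, where $w$ runs over the prefixes of length at most $k$ of the two words
$$f^{-1}g\,f^{-1}g\cdots\qquad\text{and}\qquad g^{-1}f\,g^{-1}f\cdots .$$
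The same holds for $b_k$ with $fg^{-1}\cdots$ and $gf^{-1}\cdots$. All these functions can be evaluated at a point by following two orbits of length $K$, which gives the stated cost.

It also follows that $a_k,b_k\ge1$ have integrals at most $2K+1$. By (1), the norms $\|\log a_k\|_{L^2(P_0)}$ and $\|\log b_k\|_{L^2(P_1)}$ are at most $W=H+1+\log(2K+1)$. Hence so are the norms $\|u_j\|_{L^2(P_j)}$.

Let $f^*$ attain $\eta$. We claim that for every $g$,
$$|\tau_{f^*g}-\Delta|\le CW(1/K+\eta).\tag{8}$$
This is immediate if $\eta>\frac14$. Otherwise take $Q_0,Q_1$ from Lemma A.1 for $f^*$. By (5) and (2), the numbers $\mathbb E_{Q_0}\log a_k$ and $\mathbb E_{Q_1}\log b_k$, which lie in $[0,2W]$, satisfy Lemma A.2 with $\varepsilon=0$ and target $\mathsf D(Q_1)-\mathsf D(Q_0)$. This target is within $CH\eta$ of $\Delta$ by Lemma 4.2(c). Also, by Cauchy–Schwarz,
$$|\mathbb E_{P_j}u_j-\mathbb E_{Q_j}u_j|\le\mathsf{Hel}(P_j,Q_j)\big(\|u_j\|_{L^2(P_j)}+\|u_j\|_{L^2(Q_j)}\big)\le6W\eta .$$
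This proves (8).

By Chebyshev's inequality, a block mean is within two of its standard deviations of its expectation with probability at least $\frac34$. By Hoeffding's inequality, the median of the blocks fails to be this close with probability at most $\gamma/(2N)$. So with probability at least $1-\gamma$, every $\hat\tau_{f^*g}$ is within $\varepsilon'=CW(\sqrt{\log(2N/\gamma)/n}+\eta)$ of $\Delta$.

On this event the row of $f^*$ has range at most $2\varepsilon'$, and hence so does the row of $\hat f$. The latter row contains $\hat\tau_{\hat ff^*}=\hat\tau_{f^*\hat f}$. All its entries are therefore within $3\varepsilon'$ of $\Delta$. □

### A.2. Hidden dependence

We use Le Cam's bound in the following form. Suppose that MI is constant on each of two families of laws, and that the two values differ by $\varepsilon$. If some mixtures of their $n$-sample laws are within total variation $\frac12$, then every estimator has worst-case expected error at least $\varepsilon/4$.

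**Lemma A.3.** Let $\beta\ge1$, and let $c_\beta$ be the time-$\beta$ map of $\dot z=-\sin(2\pi z)/(2\pi)$ on $\mathbb T$. It carries the uniform law to a density $q_\beta\le e^\beta$ with $I_\beta:=\int q_\beta\log q_\beta\ge\beta/5$.

*Proof.* We have $\tan(\pi c_\beta(z))=e^{-\beta}\tan(\pi z)$. With $a=\tanh(\beta/2)$, this gives
$$q_\beta(z)=\frac1{e^{-\beta}\cos^2\pi z+e^\beta\sin^2\pi z}=\frac{1-a^2}{|1-ae^{2\pi iz}|^2},$$
which is the Poisson kernel. Poisson's formula gives $\int q_\beta\log|1-ae^{2\pi iz}|^2dz=2\log(1-a^2)$. Hence $I_\beta=-\log(1-a^2)=2\log\cosh(\beta/2)$. This function of $\beta$ is convex, vanishes at $0$ and exceeds $\frac15$ at $1$. □

Fix a smooth function $\zeta$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Put $L=4n^2$. Let $\mathbb P_Y$ be uniform on the union of the intervals $[\frac{j+1/4}{L},\frac{j+3/4}{L}]\subset\mathbb T$, $0\le j<L$, so that its density is $2$ there. For $\theta\in[0,1]^L$, define
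$$\vartheta_\theta(y)=\sum_j\zeta\big(Ly-j-\tfrac12\big)\,\big(\theta_j+2(Ly-j)\big).$$
Then $\|\vartheta_\theta\|_{C^s}\le C_sL^s$, and $\vartheta_\theta(Y)$ is uniform modulo $1$ for every $\theta$.

**Lemma A.4.** Let $\mathbb P_X(\mathcal B)=\alpha>0$, and let $\varphi:\mathcal B\to\mathbb T$ be uniformly distributed under $\mathbb P_X(\cdot\mid\mathcal B)$. Define $\mathbb P^\theta$ by
$$\frac{d\mathbb P^\theta}{d(\mathbb P_X\otimes\mathbb P_Y)}(x,y)=\begin{cases}q_\beta(\varphi(x)-\vartheta_\theta(y)),&x\in\mathcal B,\\1,&x\notin\mathcal B.\end{cases}$$
Then $\mathbb P^\theta$ has marginals $\mathbb P_X$ and $\mathbb P_Y$. There is a set $\Theta$ with $|\Theta|\le17e^{8n\alpha\beta}$ such that the minimax risk over $\{\mathbb P_X\otimes\mathbb P_Y\}\cup\{\mathbb P^\theta:\theta\in\Theta\}$ is at least $\alpha\beta/20$.

*Proof.* The uniformity of $\varphi$ and $\vartheta_\theta$ gives the marginals. It also shows that the MI of $\mathbb P^\theta$ is $\alpha I_\beta$.

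Let $\mathcal L_\theta$ be the $n$-sample likelihood ratio against independence. Let $E$ be the event that the $Y_i$ lie in distinct intervals and that at most $8n\alpha$ of the $X_i$ lie in $\mathcal B$. Under independence, a union bound and Markov's inequality give $\mathbb P(E^c)\le\frac18+\frac18$.

Fix a sample in $E$ and draw $\theta$ uniformly. The factors of $\mathcal L_\theta$ are then independent with mean $1$, and $0\le\mathcal L_\theta\le e^{8n\alpha\beta}$. So $\mathcal L_\theta$ has mean $1$ and variance at most $e^{8n\alpha\beta}$. Its average $\bar{\mathcal L}$ over $\lceil16e^{8n\alpha\beta}\rceil$ independent draws of $\theta$ satisfies $\mathbb E_\theta|\bar{\mathcal L}-1|\le\frac14$.

The total variation between the resulting mixture and independence is $\mathbb E(1-\bar{\mathcal L})_+$, where the expectation is under independence. Its mean over the draws is at most $\frac14+\frac14$. Fix draws that achieve this bound and apply Le Cam's bound. □

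We now realize these laws by smooth flows. The marginal $\mathbb P_X$ consists of $K$ packets on a loop, and the map advances each packet by one position. During a full circuit, a packet is compressed and then mixed to an exponentially fine scale. An exponentially small displacement is then enough to make it depend on $Y$.

**Lemma A.5.** There is an absolute constant $\kappa\in(0,1]$ with the following property. Let $k\le K$ be integers with $K\ge2$, and let $1\le\beta\le k$. There are $\mathbb P_X,\mathcal B,\varphi$ on $\mathbb T^5$ as in Lemma A.4, with $\alpha=1/K$, and smooth fields $v^\theta$ whose flows $f^\theta$ have conditional form, such that:

- (i) $f^\theta_\#(\mathbb P_X\otimes\mathbb P_Y)=\mathbb P^\theta$, and both laws have density at most $12e^\beta/\kappa$;
- (ii) $\|v^\theta\|_{C^s}\le C_s\big(k/K+(K+n^2)^s2^{-k}\big)$ for every $s$;
- (iii) $\operatorname{dist}(f^\theta,f^{\theta'})\le C2^{-k}$ for all $\theta,\theta'$.

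*Proof.* **Coordinates.** Let $\Gamma=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Let $\Sigma$ be the quotient of $\mathbb T^2\times\mathbb R$ by $(z,\sigma+1)\sim(\Gamma^{-1}z,\sigma)$, with volume $dz\,d\sigma$. It is a closed orientable 3-manifold, and every such manifold embeds smoothly in $\mathbb R^5$ (Hirsch, 1961). The normal bundle of a closed oriented submanifold of Euclidean space has zero Euler class (Milnor and Stasheff, 1974, Corollary 11.4). Here it is an oriented plane bundle, so it is trivial.

Taking an annulus in the normal disc and rescaling, we obtain an embedding of $\Sigma\times\mathbb T\times[-1,1]$ into $(0,1)^5\subset\mathbb T^5$. Lebesgue measure pulls back to $\varrho\,dz\,d\sigma\,dw\,du'$ with $\varrho$ smooth and positive. Replace the last coordinate by $u=\kappa^{-1}\int_0^{u'}\varrho$, where $\kappa=\min\{1,\frac12\inf\varrho\}$. This gives coordinates $(z,\sigma,w,u)\in\Sigma\times\mathbb T\times(-1,2)$ on an open subset of $\mathbb T^5$, in which Lebesgue measure is $\kappa\,dz\,d\sigma\,dw\,du$.

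**The loop.** Fix smooth cutoffs with values in $[0,1]$: $\chi$ is supported in $(-1,2)$ and equals $1$ on $[0,1]$, while $\psi$ is supported in $(0,1)$ and equals $1$ on $[\frac13,\frac23]$. Fix smooth probability densities $b$ and $a$ on $\mathbb T$, supported in $(\frac14,\frac12)$ and $(\frac12,\frac34)$ respectively. Define
$$V=\frac{\chi(u)}{K}\Big(\partial_w-\beta\,b(w)\psi(\sigma)\frac{\sin2\pi z_1}{2\pi}\,\partial_{z_1}+k\,a(w)\,\partial_\sigma\Big),$$
where $z_1$ refers to the chart $0<\sigma<1$. Extended by zero, $V$ is a smooth field on $\mathbb T^5$ with $\|V\|_{C^s}\le C_sk/K$. Denote its flow by $\Phi_t$.

Let $\nu_0$ be the uniform law on
$$\mathcal B=\big\{z\in\mathbb T^2,\ \sigma\in[\tfrac13,\tfrac23],\ |w|\le\tfrac1{4K},\ u\in[0,1]\big\}.$$
Its density is $6K/\kappa$. Put $\nu_j=(\Phi_j)_\#\nu_0$ and $\mathbb P_X=\frac1K\sum_{j=0}^{K-1}\nu_j$.

The measure $\nu_j$ lives on $|w-j/K|\le\frac1{4K}$, so these $K$ measures have disjoint supports. Along a trajectory from $\mathcal B$ of duration at most $K$, the integral of $\operatorname{div}V$ is at least $-\beta$. Hence $\mathbb P_X$ has density at most $6e^\beta/\kappa$, and exactly $6/\kappa$ on $\mathcal B$.

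In time $K$, a point of $\mathcal B$ makes one circuit in $w$. While it crosses the support of $b$, its coordinate $z_1$ is mapped by $c_\beta$. While it crosses the support of $a$, its coordinate $\sigma$ increases by $k$. By the identification defining $\Sigma$, this restores $\sigma$ and applies $\Gamma^{-k}$ to $z$. Consequently,
$$\nu_K=q_\beta(\varphi)\,\nu_0,\qquad\varphi=(\Gamma^kz)_1.$$
The phase $\varphi$ is uniform under $\nu_0$. The coefficient of $z_1$ in $\varphi$ is $\omega=(\Gamma^k)_{11}\ge2^k$.

**Dependence on $y$.** Representing $w$ in $(-\frac12,\frac12]$, define
$$U^\theta_y=\omega^{-1}\vartheta_\theta(y)\,\chi(u)\psi(\sigma)\zeta(Kw)\,\partial_{z_1}.$$
This field is divergence-free, and its $C^s$ norm in $(x,y)$ is at most $C_s(K+n^2)^s2^{-k}$. Its time-one map $\Psi^\theta_y$ fixes the supports of $\nu_1,\dots,\nu_{K-1}$ pointwise. On $\mathcal B$, it preserves $\nu_0$ and shifts $\varphi$ by $\vartheta_\theta(y)$. Thus $f^\theta_y=\Psi^\theta_y\circ\Phi_1$ satisfies
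$$(f^\theta_y)_\#\mathbb P_X=\frac1K\sum_{j=1}^{K-1}\nu_j+\frac1K\,q_\beta\big(\varphi-\vartheta_\theta(y)\big)\,\nu_0.$$
Together with the density bounds above, this proves (i).

The map $f^\theta$ is the flow of $v^\theta=\eta_1(t)V+\eta_2(t)U^\theta_y$, where $\eta_1$ and $\eta_2$ are fixed smooth probability densities supported in $(0,\frac12)$ and $(\frac12,1)$. This proves (ii). Finally, $\Psi^\theta_y$ preserves volume and moves points by at most $C2^{-k}$, which proves (iii). □

### A.3. Minimax rates

Set $H_0=2\log(12/\kappa)$. If $H\ge H_0$ and $\beta\le H/2$, the laws in Lemma A.5 belong to $\mathcal P(H)$. By Lemma A.4, the class $\mathcal F=\{\mathrm{id}\}\cup\{f^\theta:\theta\in\Theta\}$ then satisfies
$$|\mathcal F|\le18e^{8n\beta/K},\qquad\mathcal R_n(\mathcal F,H)\ge\frac\beta{20K}.\tag{9}$$

*Proof of Theorem 5.2.* Take $k=K$ and $\beta=H/2$ in (9). If $K\ge C\log n$ with $C$ large, Lemma A.5(ii) bounds $\|v^\theta\|_{C^2}$ by an absolute constant. By Grönwall's inequality, the class is $\Lambda_0$-regular for an absolute $\Lambda_0$. By (iii), all the $f^\theta$ lie within $2^{-K/2}$ of one another. □

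*Proof of Theorem 5.1.* For the upper bounds, we apply Section 4 with sample size $\lfloor n/2\rfloor$ and moment bound $2H$.

**(a)** The upper bound follows from Theorem 4.3 with equal description lengths. The zero estimator supplies the bound $H$, since $0\le\mathsf I\le\mathsf D(\mathbb P_{X,Y})\le H$.

For the lower bound, let $X\in\mathbb T^2$, $Y\in\mathbb T$ and $\beta=H/2$. First take a single map, which sends $x_1$ to $c_\beta(x_1)+y$ on $\mathcal B=\{x_2\in[0,\frac12)\}$ and is the identity elsewhere. Let $\mathbb P_Y$ be uniform. Let $\mathbb P_X$ give mass $\alpha$ to $\mathcal B$ and be uniform on each of $\mathcal B$ and its complement. The image of $\mathbb P_X\otimes\mathbb P_Y$ has the same marginals, density at most $2e^\beta\le e^H$, and MI equal to $\alpha I_\beta$.

The laws for $\alpha=\frac12+\frac1{4\sqrt n}$ and $\alpha=\frac12$ differ only in the weight of $\mathcal B$, so their KL divergence is at most $\frac1{4n}$. Pinsker's inequality and Le Cam's bound give risk at least $H/(160\sqrt n)$. This settles the case $N\le18^2$.

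For $N>18^2$, apply Lemma A.4 with $\mathbb P_X$ uniform, $\varphi=x_1$, $\mathcal B=\{x_2\in[0,\alpha)\}$ and
$$\alpha=\min\Big\{1,\ \frac{\log(N/18)}{8n\beta}\Big\}.$$
The law $\mathbb P^\theta$ has density at most $2e^\beta$. It is produced by the map that sends $x_1$ to $c_\beta(x_1)+\vartheta_\theta(y)$ on $\mathcal B$ and is the identity elsewhere. Together with $\mathrm{id}$, this uses at most $N$ maps. The risk is at least $\alpha\beta/20\ge c\min\{H,(\log N)/n\}$. The larger of the two lower bounds has the claimed order.

**(b)** The upper bound is (7), whose middle term dominates up to a constant when $H\le m\le n$.

For the lower bound, apply Theorem 5.2 with $K=\lceil4\sqrt{nH/m}\,\rceil$. Its hypotheses hold for large $C_0$, since $K\ge H$ and $K\ge4(C_0n)^{1/4}$. For $\delta\ge2^{-K/2}$, the covering number is at most $2$. For smaller $\delta$, it is at most
$$18e^{4nH/K}\le20\cdot2^{mK/2}\le(20/\delta)^m .$$
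The risk is at least $H/(40K)\ge c\sqrt{mH/n}$.

**(c)** Here constants may depend on $s$, $B$ and $d=d_X+d_Y$. By Grönwall's inequality, the class is $\Lambda$-regular for some $\Lambda$. The lifted displacements $f(z)-z$ and the functions $J_f$ are periodic, uniformly bounded and uniformly Lipschitz. The standard covering bound for Lipschitz functions gives $\log N(\mathcal F,\delta)\le C\delta^{-d}$.

Take $K=\lceil\log n/(4d\log\Lambda)\rceil$ in Theorem 4.4. The covering term is $O(n^{-1/2})$, so the risk is $O(H/\log n)$. It is also $O(1)$, since $\mathsf I\le dB$ by (2).

For the lower bound, take $K=C_1k$, $k=\lceil C_2\log n\rceil$ and $\beta=\min\{H/2,k\}$ in Lemma A.5. Choose the integer $C_1\ge2$ so that the first term in (ii) is at most $B/2$. Then choose $C_2$ so that the second term is at most $B/2$ for all $n\ge2$. Let any further coordinates of $X$ and $Y$ be independent, uniform and fixed by the maps. By (9), the risk is at least $\beta/(20K)\ge c\min\{1,H/\log n\}$. □

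*Proof of Proposition 5.3.* Divide $[0,1]$ into $L^2$ equal cells, and let $E$ be the set of pairs lying in a common cell. Given a collection $\mathcal S$ of cells, draw a cell uniformly from $\mathcal S$, and then draw $X$ and $Y$ independently and uniformly within it. The density ratio is $|\mathcal S|\mathbf 1_E$, and the MI is $\log|\mathcal S|$. For $|\mathcal S|\in\{L,L^2\}$ there are only two such ratios, and the joint density is at most $L^3=e^H$.

Compare the full collection with a uniformly random collection of size $L$. If $n\le\sqrt L$, then in both experiments the $n$ observed cells are distinct with probability at least $\frac12$. Conditionally on this event, the two sample laws coincide. Their total variation is therefore at most $\frac12$, and Le Cam's bound gives error at least $\frac14\log L=H/12$. □
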